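# How Fast Can Online BP Training Converge Without Bounded Weights?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weak convergence theorem of Xu, Zhang, and Jing for online backpropagation (BP) assumes that the weights stay bounded. We study logistic networks with one hidden layer and squared error without this assumption. For step sizes $K/(m+1)^\alpha$ and each $0<\alpha<3/5$, we give six training examples for a network with six weights such that, from a nonempty open set of initial weights, the error converges while the norm of its gradient tends to infinity. For $3/5<\alpha\le1$, the gradient tends to zero in mean square over the cycles, for all data and initial weights. More precisely, take the largest gradient norm in each cycle and form its root mean square over cycles $m$ to $2m-1$. For $1/2\le\alpha<1$, the exact worst-case exponent of this quantity is $\max\{(3-5\alpha)/2,(\alpha-1)/2\}$. The choice $\alpha=2/3$ gives the rate $m^{-1/6}$, and no nonincreasing, vanishing, nonsummable step-size rule has a better worst-case exponent.**

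***Index Terms*—Backpropagation (BP) neural networks, lower bounds, online BP training procedure, step-size rules, unbounded weights.**

## I. Introduction

Online BP training passes repeatedly through a finite training set and corrects the weights after each example. The basic guarantee sought for it is weak convergence: the gradient of the total error should tend to zero.

The existing analyses need some control of the curvature of the error. Bertsekas and Tsitsiklis [3] assume globally Lipschitz gradients. So do the modern rate estimates [4], [5], in which steps of order $m^{-1/3}$ give a gradient norm of order about $m^{-1/3}$ after $m$ cycles. The error of a network with a hidden layer need not have a globally Lipschitz gradient. Wu *et al.* [2] therefore assume bounded output weights, and they use steps of order $1/m$. Xu, Zhang, and Jing [1] assume that all weights are bounded, and they admit a much wider family of steps, including $K/m^\alpha$ for every $1/2<\alpha\le1$. They conclude that training with an analytic sigmoid always converges, and they ask how different step-size rules compare in speed. Josz, Lai, and Li [6] dispense with global smoothness, for steps that are small enough for the problem at hand.

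Boundedness of the weights cannot be checked before training, and it can fail. Kranz *et al.* [7] prove that gradient flows of sigmoid networks with a linear output layer can diverge. They note that the weights grow at most like the square root of time, observe much slower growth in experiments, and identify control of the Hessian as the obstacle to treating discrete algorithms. Patel and Berahas [8] construct objectives on which gradient descent with diminishing steps keeps the gradient away from zero. Those objectives are built for the purpose, so they do not decide what happens in an ordinary BP network.

In this paper, we prove the following for logistic networks with one hidden layer and squared error.

1. Boundedness cannot be removed from the weak convergence theorem of [1]. For each $0<\alpha<3/5$, there is an explicit training set on which the gradient norm tends to infinity from a nonempty open set of initial weights.
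2. The exponent $3/5$ is the threshold for convergence of the gradient in mean square over the cycles. For $1/2\le\alpha<1$, we find the exact worst-case exponent of the rate.
3. In the same measure, $\alpha=2/3$ has the best worst-case exponent among all nonincreasing, vanishing, nonsummable rules.

The main contribution is the lower bound. Two examples make a pair of output weights $\pm r$ grow almost as fast as the square-root bound allows. Four other examples force these weights to cancel while the hidden neurons stay unsaturated, which creates curvature of order $r^2$. An online step of size $\eta$ then moves the hidden weights by about $\eta r$ and changes the gradient by about $\eta r^3$.

Three ingredients come from earlier work. The upper bound adapts the descent inequality of [4], [5]. Oscillation within a cycle, with amplitude proportional to the step size, is classical for linear networks [9]. Our estimate of $r$ uses a nearly conserved quantity modeled on the balance laws of [10], [11].

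Section II fixes the setting. Section III states the results and the lemmas they need, Section IV proves them, and Section V lists what remains open.

## II. The Training Procedure and the Assumptions

We use the network of [1], with $p$ inputs, $n$ hidden neurons, one output, and no separate thresholds. Its weights are $w=(\omega,V)$, where $\omega\in R^n$ and $V$ has rows $v_i\in R^p$. For examples $\{(\xi^j,O^j)\}_{j=0}^{J-1}$, put

$$u_j(w)=\sum_{i=1}^n\omega_i\,g(v_i\cdot\xi^j),\qquad \ell_j(u)=\tfrac12\left(g(u)-O^j\right)^2,$$

$$E_j=\ell_j(u_j),\qquad E=\sum_{j=0}^{J-1}E_j.$$

The online BP training procedure is

$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_{\pi_m(j)}(w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0. \tag{1}$$

Here $\pi_m$ is any prescribed permutation of the examples. The procedure of [1] uses the *fixed order*, in which every $\pi_m$ is the identity.

Our assumptions are the following:

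(C1) $g(t)$, $g'(t)$, and $tg'(t)$ are bounded, and $g'$ is Lipschitz continuous;

(C2) $\eta_m>0$ is nonincreasing, $\eta_m\to0$, and $\sum_m\eta_m=\infty$.

The main instance of (C2) is the power rule

$$\eta_m=K/(m+1)^\alpha,\qquad K>0,\quad 0<\alpha\le1. \tag{2}$$

*Remark 1:* Condition (C1) is assumption (A1) of [1] together with a bound on $tg'(t)$. It holds for $\tanh$, for $\arctan$, and for the logistic function $g(t)=1/(1+e^{-t})$. Rule (2) satisfies assumption (A3) of [1] when $\alpha>1/2$. We do not make their assumption (A2), that the weights are bounded.

We measure the gradient by

$$\Gamma_m=\max_{0\le j<J}\|\nabla E(w^{mJ+j})\|,\qquad R_m=\Big(\frac1m\sum_{k=m}^{2m-1}\Gamma_k^2\Big)^{1/2}.$$

Weak convergence in the sense of [1] means $\Gamma_m\to0$. It implies $R_m\to0$, which we call *convergence in mean square*.

The bounds involve two measures of training time:

$$T_m=1+\sum_{k<m}\eta_k,\qquad \tau_m=\min_{0\le k\le m}\Big(\frac1{\eta_k}+\sum_{i=k}^{m-1}\eta_i\Big).$$

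By definition,

$$\tau_m\le1/\eta_m,\qquad \tau_{m+1}=\min\{\tau_m+\eta_m,\ 1/\eta_{m+1}\}. \tag{3}$$

Under (C2), it follows that $\tau_m$ is nondecreasing and tends to infinity.

For positive quantities, $f\gtrsim h$ means $h=O(f)$, and $f\asymp h$ means that also $f=O(h)$. For rule (2) with $\alpha<1$,

$$T_m\asymp m^{1-\alpha},\qquad \tau_m\asymp m^{\min\{\alpha,1-\alpha\}}. \tag{4}$$

To bound $\tau_m$ above, take $k=0$ and $k=m$. To bound it below, treat $k<m/2$ and $k\ge m/2$ separately.

## III. Main Results

### A. An Upper Bound

In this subsection the network size, the data, the initial weights, and the orders are arbitrary. Constants do not depend on $m$.

*Lemma A1:* Under (C1) and (C2):

i) for $\Lambda\ge1$, on the set $\{w:\|\omega\|\le\Lambda\}$, each $\nabla E_j$ has norm $O(\Lambda)$ and Lipschitz constant $O(\Lambda^2)$;

ii) $\|\omega^{mJ+j}\|=O(T_m^{1/2})$ for $0\le j\le J$.

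*Lemma A2:* Under (C1) and (C2), there is a constant $C$ such that

$$\eta_m\Gamma_m^2\le4\left(E(w^{mJ})-E(w^{(m+1)J})\right)+C\eta_m^3T_m^3.$$

*Theorem A:* Assume (C1) and rule (2). If $\alpha<1$, then

$$R_m=O(m^{\varphi(\alpha)}),\qquad \varphi(\alpha)=\max\Big\{\frac{3-5\alpha}2,\ \frac{\alpha-1}2\Big\}.$$

If $\alpha=1$, then $R_m\to0$.

### B. A Lower Bound

Let $g$ be the logistic function, and take $p=n=2$ and $J=6$. Fix $0<\gamma<1$ and put $\beta=1/(2+\gamma)$. The training set $\mathcal D_\gamma$ is

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\xi^j$ | $(0,1)$ | $(0,2)$ | $(0,-1)$ | $(0,-2)$ | $(1,0)$ | $(1+\gamma,0)$ |
| $O^j$ | $0.654$ | $1$ | $0.346$ | $0$ | $0.75$ | $0$ |

Write $c_j$ for the nonzero entry of $\xi^j$. We introduce linear coordinates $(r,\sigma,y,d,x_1,x_2)$ by

$$\omega=(\sigma+r,\ \sigma-r),\qquad v_1=(x_1,\ y+d),\qquad v_2=(x_2,\ y-d).$$

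A step on example $j$ subtracts from each of $r,\sigma,y,d$ the corresponding partial derivative of $E_j$ times $\eta_m/2$. For $x_1,x_2$, the factor is $\eta_m$.

For $r>0$, put

$$D=rd,\qquad z=(\sigma,y,D),\qquad a=re^{x_1},\qquad b=re^{x_2}.$$

For $j\le3$, we have $u_j=\phi_j(z,1/r)$, where

$$\phi_j(z,\varepsilon)=c_jD\int_{-1}^1g'\big(c_j(y+t\varepsilon D)\big)\,dt+\sigma\big[g(c_j(y+\varepsilon D))+g(c_j(y-\varepsilon D))\big].$$

The functions $F_j=\ell_j(\phi_j)$ and $F=\sum_{j\le3}F_j$ are smooth in $(z,\varepsilon)$, including at $\varepsilon=0$. The first lemma says that these four examples have a nondegenerate local minimum at $r=\infty$.

*Lemma B1:* The point $z^*=(0,0,2\ln3)$ is stationary for $F(\cdot,0)$, and the Hessian there is diagonal and positive definite. At $(z^*,0)$,

$$\partial_DF_j=(-1)^j\nu,\qquad \nu=0.009,$$

and the numbers $\lambda_j=\partial_D^2F_j$ satisfy $\lambda_0=\lambda_2>0$ and $\lambda_1=\lambda_3>0$.

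We will confine the weights to the region

$$W_\delta=\{w:\ r>0,\ \|e\|_\infty\le\delta,\ P\ge1/\delta\},$$

where

$$e=(z-z^*,\ a-b-\ln3)\in R^4,\qquad P=1/a+1/b.$$

For $\delta\le1/20$, its points satisfy $1<a<2$ and $0<b\le2\delta$.

To follow $r$, we use the functions

$$Q=r^2-d^2-\ln(e^{x_1}+e^{x_2}),\qquad Y=Q^{1+\gamma/2}.$$

In this region $Q=r^2+O(\ln r)$ for large $r$, so $Y\asymp r^{1/\beta}$. To first order, a step on example $j$ changes $Q$ by $-\eta_mXE_j$, where

$$X=r\partial_r-d\,\partial_d-\frac{a\,\partial_{x_1}+b\,\partial_{x_2}}{a+b}.$$

*Lemma B2:* For small $\delta$ and large $r$, on $W_{2\delta}$,

$$XE_j=O(1/r)\quad(j\le4),\qquad -XE_5\asymp r^{-\gamma}.$$

*Lemma B3:* There are positive constants $\delta,s_0,r_0$ and $M\ge1$, depending only on $\gamma$, with the following property. Let a cycle with step size $\eta$, in any order, start at $w\in W_\delta$ with $r\ge r_0$ and $s:=\eta r^2\le s_0$. Then it stays in $W_{2\delta}\cap\{r\ge r_0/2\}$ and ends at a point $w^+\in W_\delta$. Moreover,

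$$Y(w^+)=(1-\kappa'\eta^2)Y(w)+\kappa\eta \tag{5}$$

for some $\kappa,\kappa'\in[1/M,M]$.

*Theorem B:* Train the logistic network on $\mathcal D_\gamma$ with any steps satisfying (C2) and any prescribed orders. There is a nonempty open set of initial weights from which the following hold as $m\to\infty$:

i) $\|\omega^{mJ}\|\asymp\tau_m^\beta$, and the sequence $\{E(w^k)\}$ converges;

ii) $\Gamma_m\gtrsim\tau_m^{\beta-1}+\eta_m\tau_m^{3\beta}$;

iii) for the fixed order and rule (2) with $\alpha<3/(5+\gamma)$,

$$\min_{0\le j<J}\|\nabla E(w^{mJ+j})\|\gtrsim\eta_m\tau_m^{3\beta}\to\infty.$$

For instance, take $\gamma=0.1$ and $\eta_m=(m+1)^{-0.55}$. Assumptions (A1) and (A3) of [1] hold and the activation is analytic, yet $\|\nabla E(w^k)\|\to\infty$.

### C. Comparison of Step-Size Rules

*Theorem C:* For logistic networks, the following hold.

i) Under rule (2) with $3/5<\alpha\le1$, every run has $R_m\to0$. For each $0<\alpha<3/5$, there is a training set on which the fixed-order procedure has $\|\nabla E(w^k)\|\to\infty$ from a nonempty open set of initial weights.

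ii) Under rule (2) with $1/2\le\alpha<1$, every run has $R_m=O(m^{\varphi(\alpha)})$. For each $\epsilon>0$, there is a training set on which, for any prescribed orders, $R_m\gtrsim m^{\varphi(\alpha)-\epsilon}$ from a nonempty open set of initial weights.

iii) The choice $\alpha=2/3$ gives $R_m=O(m^{-1/6})$ for every run. For each $\rho>1/6$, there is a training set on which, for every rule satisfying (C2) and any prescribed orders, $\limsup m^\rho R_m=\infty$ from a nonempty open set of initial weights.

*Remark 2:* Two hidden neurons are necessary for a counterexample with square-summable, nonsummable steps. For the logistic function, $|g'|,|g''|\le g$. If $n=1$, the first and second derivatives of $u_j$ are therefore $O(1+|u_j|)$, while $\ell_j'(u)$ and $\ell_j''(u)$ are $O(e^{-|u|})$. Each $\nabla E_j$ is then bounded and globally Lipschitz, and weak convergence follows from [3].

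*Remark 3:* The open set constructed for Theorem B depends on only finitely many of the permutations $\pi_m$. Parts i) and ii) therefore hold with positive probability under random reshuffling. We do not estimate the size of this set or the time at which the asymptotic behavior appears.

## IV. Proofs of Results

*Proof of Lemma A1:* We have $\nabla E_j=\ell_j'(u_j)\nabla u_j$, and $\ell_j'=(g-O^j)g'$ is bounded and Lipschitz. The components of $\nabla u_j$ are $g(v_i\cdot\xi^j)$ and $\omega_ig'(v_i\cdot\xi^j)\xi^j$. On the convex set $\{\|\omega\|\le\Lambda\}$, both the norm and the Lipschitz constant of $\nabla u_j$ are thus $O(\Lambda)$. This gives i).

By (C1), both $\nabla_\omega E_j$ and $\omega\cdot\nabla_\omega E_j=u_j\ell_j'(u_j)$ are bounded on the whole weight space. A step in cycle $m$ therefore increases $\|\omega\|^2$ by at most $O(\eta_m+\eta_m^2)=O(\eta_m)$. Summing, and using $T_{m+1}=O(T_m)$, gives ii). ∎

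*Proof of Lemma A2:* Write $w=w^{mJ}$, $w^+=w^{(m+1)J}$, and $\eta=\eta_m$. Apply Lemma A1 with $\Lambda$ a large constant multiple of $T_m^{1/2}$, and let $L\asymp\Lambda^2$ be the resulting Lipschitz bound for $\nabla E$. The iterates of the cycle lie within $O(\eta\Lambda)$ of $w$. Hence

$$w^+=w-\eta(\nabla E(w)+\zeta),\qquad \|\zeta\|=O(\eta\Lambda^3),$$

$$\Gamma_m\le\|\nabla E(w)\|+O(\eta\Lambda^3).$$

If $L\eta\le1$, then

$$\begin{aligned}E(w^+)-E(w)&\le-\eta\langle\nabla E(w),\nabla E(w)+\zeta\rangle+\frac\eta2\|\nabla E(w)+\zeta\|^2\\&=-\frac\eta2\|\nabla E(w)\|^2+\frac\eta2\|\zeta\|^2,\end{aligned}$$

and the lemma follows. If $L\eta>1$, then $\eta\Lambda^2\gtrsim1$. In this case $\eta\Gamma_m^2=O(\eta\Lambda^2)$ and $|E(w)-E(w^+)|=O(1)$ are both $O(\eta^3\Lambda^6)$, so the lemma holds again. ∎

*Proof of Theorem A:* Sum Lemma A2 over cycles $m,\ldots,2m-1$. Since $E$ is bounded,

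$$m\eta_{2m}R_m^2=O(1+m\eta_m^3T_{2m}^3).$$

For $\alpha<1$, (4) gives $R_m^2=O(m^{\alpha-1}+m^{3-5\alpha})$. For $\alpha=1$, the series $\sum\eta_m^3T_m^3$ converges. Then $\sum\eta_m\Gamma_m^2$ converges too, and $R_m\to0$. ∎

*Proof of Lemma B1:* From $g(t)=\frac12+\frac t4-\frac{t^3}{48}+O(t^5)$, we obtain

$$\begin{aligned}\phi_j(z,0)&=2c_jDg'(c_jy)+2\sigma g(c_jy)\\&=\sigma+\tfrac12c_jD+\tfrac12c_j\sigma y-\tfrac18c_j^3Dy^2+O(|y|^3).\end{aligned}$$

At $z^*$, we have $\phi_j=c_j\ln3$, so the four outputs are $3/4$, $9/10$, $1/4$, and $1/10$. Using $g'=g(1-g)$ and $\ell_j''=g'\,[g'+(g-O^j)(1-2g)]$, we find

$$(\ell_0',\ell_1',\ell_2',\ell_3')=(2\nu,-\nu,-2\nu,\nu),$$

$$\ell_0''=\ell_2''=0.02615625,\qquad \ell_1''=\ell_3''=0.0153.$$

Consequently,

$$\sum\ell_j'=\sum c_j\ell_j'=\sum c_j\ell_j''=0,\qquad \sum c_j^3\ell_j'=-12\nu.$$

The gradient and all mixed second derivatives of $F(\cdot,0)$ therefore vanish at $z^*$. The diagonal entries of the Hessian are $\sum\ell_j''$, $6\nu\ln3$, and $\frac14\sum c_j^2\ell_j''$, which are positive. Finally, $\partial_DF_j=c_j\ell_j'/2$ and $\lambda_j=c_j^2\ell_j''/4$. ∎

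In the next two proofs, $\delta\le1/40$. The constants in $O(\cdot)$ may depend on $\gamma$, but not on $\delta$.

*Proof of Lemma B2:* For $j\le3$, differentiating $E_j=F_j(\sigma,y,rd,1/r)$ gives

$$\partial_dE_j=r\,\partial_DF_j,\qquad r\,\partial_rE_j=D\,\partial_DF_j+O(1/r). \tag{6}$$

These $E_j$ do not depend on $x_1,x_2$, so $XE_j=O(1/r)$.

For $j=4,5$, write $c=c_j$. Then

$$u_j=(\sigma+r)g(cx_1)+(\sigma-r)g(cx_2).$$

As $t\to-\infty$, both $g(t)$ and $g'(t)$ equal $e^t+O(e^{2t})$. Since $e^{x_1}=a/r$ and $e^{x_2}=b/r$, the following formulas hold with additive errors $O(1/r)$:

$$\begin{gathered}u_j\simeq r\,\partial_ru_j\simeq r^{1-c}(a^c-b^c),\qquad \partial_\sigma u_j\simeq0,\\ \partial_{x_1}u_j\simeq c\,r^{1-c}a^c,\qquad \partial_{x_2}u_j\simeq-c\,r^{1-c}b^c.\end{gathered} \tag{7}$$

Thus

$$Xu_j=r^{1-c}\Big[a^c-b^c-c\,\frac{a^{c+1}-b^{c+1}}{a+b}\Big]+O(1/r).$$

The bracket vanishes for $c=1$. For $c=1+\gamma$, it equals $-\gamma a^{1+\gamma}+O(\delta)$. Also $u_5=O(r^{-\gamma})$, so $\ell_5'(u_5)=\frac18+O(r^{-\gamma})$. Since $\gamma<1$, the lemma follows. ∎

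*Proof of Lemma B3:* We choose $\delta$ first, and then $s_0\le1$ small and $r_0$ large in terms of $\delta$. Note that $\eta\le r^{-2}$, so terms $O(\eta^2)$ can be absorbed into $O(\eta/r)$.

*Step 1: Single updates.* Put $F_4=F_5=0$. By (6) and (7), a step on example $j$ from a point of $W_{2\delta}$ has $\Delta r=O(\eta/r)$ and $\Delta x_i=O(\eta)$. Using $\Delta D=r\Delta d+d\Delta r+\Delta r\Delta d$, we also get

$$\begin{gathered}\Delta\sigma=-\frac\eta2\partial_\sigma F_j+O(\eta/r),\qquad \Delta y=-\frac\eta2\partial_yF_j,\\ \Delta D=-\frac s2\partial_DF_j+O(\eta/r).\end{gathered} \tag{8}$$

Each step thus changes $z$ by $O(s)$, and changes $\ln a$ and $\ln b$ by $O(\eta)$. By induction, all six steps stay in $W_{2\delta}\cap\{r\ge r_0/2\}$. The quantity $\eta r^2$ changes by only $O(\eta^2)$ during the cycle, so $s$ in (8) may be taken at its initial value.

*Step 2: The bound on $e$.* Sum (8) over the cycle. Evaluating the derivatives of $F_j$ at the initial $z$ and at $\varepsilon=0$ changes them by $O(s+1/r)$. By Lemma B1,

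$$\partial_{z_i}F(z,0)=\mu_ie_i+O(\|e\|_\infty^2),\qquad \mu_i>0,\quad i=1,2,3.$$

For the fourth component, (7) shows that the change over the cycle is

$$\Delta(a-b)=-\eta(a^2+b^2)\,\ell_4'(a-b)+O(\eta r^{-\gamma}).$$

Since $O^4=g(\ln3)$, the number $\ell_4'(a-b)$ is $e_4$ times a factor bounded above and below by positive constants. Altogether,

$$e_i^+=(1-t_i)e_i+t_i\theta_i,\qquad |\theta_i|\le C_0\left(\|e\|_\infty^2+s+r^{-\gamma}\right), \tag{9}$$

where $t_1,t_2,t_4\asymp\eta$, $t_3\asymp s$, and $C_0$ is independent of $\delta$. We require

$$C_0\delta\le\tfrac12,\qquad C_0(s_0+r_0^{-\gamma})\le\delta/2,\qquad t_i\le1.$$

Then $\|e^+\|_\infty\le\delta$.

*Step 3: The bound on $P$.* We have $\ln P=\ln(e^{-x_1}+e^{-x_2})-\ln r$. The first term has gradient $-(b,a)/(a+b)$ and bounded Hessian. A step on $j\le3$ changes $\ln P$ by $O(\eta/r)$. By (7), a step on $j=4,5$, with $c=c_j$, changes it by

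$$\eta\,c\,r^{1-c}\,\ell_j'(u_j)\,\frac{ba^c-ab^c}{a+b}+O(\eta/r).$$

The main term is zero for $j=4$. For $j=5$, it is $\gtrsim\eta r^{-\gamma}b$, because $a>1$ and $b\le1/10$.

If initially $P\le2/\delta$, then $b\ge\delta/4$ throughout the cycle. For large $r_0$, the contribution of example 5 dominates the errors, and $P$ increases. If initially $P>2/\delta$, a change of $O(\eta)$ in $\ln P$ cannot bring $P$ below $1/\delta$. Hence $w^+\in W_\delta$.

*Step 4: The change in $Y$.* The function $\ln(e^{x_1}+e^{x_2})$ has gradient $(a,b)/(a+b)$ and bounded Hessian. A step on example $j$ therefore gives

$$\Delta Q=-\eta XE_j-(\Delta d)^2+O(\eta^2).$$

For $j\le3$, Lemma B1 and (6) give $|\Delta d|\asymp\eta r$ when $\delta$ is small and $r_0$ is large. For $j=4,5$, we have $\Delta d=0$. By Lemma B2,

$$Q(w^+)-Q(w)=q\,\eta r^{-\gamma}-q'\eta^2r^2,\qquad q,q'\asymp1.$$

By the mean value theorem, $Y(w^+)-Y(w)$ is this difference times a factor $\asymp r^\gamma$. Since $Y(w)\asymp r^{2+\gamma}$, we obtain (5). ∎

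*Proof of Theorem B:* We use the following elementary fact twice. If $f_{m+1}=(1-t_m)f_m+t_m\theta_m$, with $0\le t_m\le1$ and $\sum t_m=\infty$, then

$$\limsup|f_m|\le\limsup|\theta_m|. \tag{10}$$

*Step 1: Invariant sets.* Put $N=2M^2$ and

$$U_m=\{w\in W_\delta:\ r\ge r_0/2,\ \tau_m/N\le Y\le N\tau_m\}.$$

On $U_m$, we have $r\asymp\tau_m^\beta\to\infty$. By (3), also $\eta_mr^2=O(\tau_m^{2\beta-1})\to0$. We can therefore fix $m_0$ such that, for all $m\ge m_0$, Lemma B3 applies throughout $U_m$ and $M\eta_m^2\le1$.

Let cycle $m\ge m_0$ start in $U_m$. From (3) and (5),

$$Y^+\ge\frac{\tau_m}N+\eta_m\Big(\frac1M-\frac MN\Big)\ge\frac{\tau_m+\eta_m}N\ge\frac{\tau_{m+1}}N.$$

In the other direction, $Y^+\le N\tau_m+M\eta_m\le N(\tau_m+\eta_m)$, and also

$$Y^+\le\Big(1-\frac{\eta_m^2}M\Big)\frac N{\eta_m}+M\eta_m\le\frac N{\eta_m}\le\frac N{\eta_{m+1}}.$$

Hence $Y^+\le N\tau_{m+1}$, and the cycle maps $U_m$ into $U_{m+1}$.

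*Step 2: Initial weights.* For large $m_0$, the set $U_{m_0}$ has an interior point. To find one, take $e=0$ and $b=\delta$, and choose $r$ by continuity so that $Y=\tau_{m_0}$.

Each update map $w\mapsto w-\eta\nabla E_j(w)$ is continuous and onto. Indeed, $E_j$ is bounded, so for any $w'$ the function $\frac12\|w-w'\|^2-\eta E_j(w)$ has a minimizer, and the update sends that minimizer to $w'$. The preimage of the interior of $U_{m_0}$ under the first $m_0$ cycles is thus nonempty and open. We take the initial weights in this preimage.

*Step 3: Part i).* Let $r_m$ be the value of $r$ at the start of cycle $m$, and put $s_m=\eta_mr_m^2$. Step 1 gives $\|\omega^{mJ}\|\asymp r_m\asymp\tau_m^\beta$ and $s_m\to0$.

Let $\bar e$ be the upper limit of $\|e\|_\infty$ at the starts of the cycles. By (9) and (10),

$$\bar e\le C_0\bar e^{\,2}\le\bar e/2,$$

so $\bar e=0$. Within a cycle, $e$ changes by $O(s_m)$. Hence $e\to0$ along the whole sequence of iterates. All the $u_j$ then converge, and so does $E(w^k)$.

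*Step 4: Part ii).* Lemma B2 gives $|XE|\gtrsim r^{-\gamma}$, and the vector field $X$ has length $O(r)$. Hence

$$\Gamma_m\gtrsim r_m^{-1-\gamma}\asymp\tau_m^{\beta-1}.$$

Next put $H=\partial_DF(z,1/r)$ and $\lambda=\sum_{j\le3}\lambda_j$. By (6),

$$\sqrt2\,\|\nabla E\|\ge|\partial_dE|=r|H|. \tag{11}$$

In cycle $m$, choose a step on an example $j\le3$ that is not the last step of the cycle. By (8), it changes $D$ by $-\frac12((-1)^j\nu+o(1))s_m$. It changes $\sigma$, $y$, and $1/r$ by $O(\eta_m)=o(s_m)$. Thus

$$|\Delta H|=(\lambda\nu/2+o(1))\,s_m.$$

At one end of this step, $|H|\gtrsim s_m$. By (11), $\Gamma_m\gtrsim r_ms_m\asymp\eta_m\tau_m^{3\beta}$.

*Step 5: Part iii).* By (4), the condition $\alpha<3/(5+\gamma)$ gives $\eta_mr_m^3\to\infty$. In particular, $\eta_m=o(s_m^2)$. During cycle $m$, the variables $\sigma$, $y$, and $1/r$ therefore change by $o(s_m^2)$.

Write $s=s_m$, and let $D_j,H_j$ be the values of $D,H$ at $w^{mJ+j}$, for $0\le j\le6$. By (8) and Lemma B1,

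$$D_j-D_0=\begin{cases}-\nu s/2+o(s),&j=1,3,\\ o(s),&\text{otherwise.}\end{cases} \tag{12}$$

Sum the last formula of (8) over the cycle, expanding each $\partial_DF_j$ about the start of the cycle. Since $\lambda_1=\lambda_3$,

$$\begin{aligned}D_6-D_0&=-\frac s2\Big(H_0+\sum_{j\le3}\lambda_j(D_j-D_0)+o(s)\Big)\\&=-\frac s2\big(H_0-\nu\lambda_1s+o(s)\big).\end{aligned}$$

The mean value theorem gives $H_6-H_0=(\lambda+o(1))(D_6-D_0)+o(s^2)$. Therefore

$$H_6=(1-t)H_0+t\,s\,(\nu\lambda_1+o(1)),\qquad t=(\lambda/2+o(1))\,s.$$

For rule (2), we have $s_m/s_{m+1}=1+O(1/m+\eta_m)=1+o(s_m)$. The ratio $h_m=H(w^{mJ})/s_m$ thus satisfies

$$h_{m+1}=(1-t_m')h_m+t_m'(\nu\lambda_1+o(1)),\qquad t_m'=(\lambda/2+o(1))\,s_m.$$

Since $\sum s_m=\infty$, applying (10) to $h_m-\nu\lambda_1$ yields $h_m\to\nu\lambda_1$. By (12) and $\lambda=2\lambda_0+2\lambda_1$,

$$\frac{H_j}{s_m}\to\begin{cases}-\nu\lambda_0,&j=1,3,\\ \nu\lambda_1,&j=0,2,4,5.\end{cases}$$

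Both limits are nonzero. By (11), $\|\nabla E(w^{mJ+j})\|\gtrsim r_ms_m$ for every $j$, which proves iii). ∎

*Proof of Theorem C:* All the upper bounds follow from Theorem A.

For the example in i), choose $\gamma$ with $\alpha<3/(5+\gamma)$ and apply Theorem B iii).

For ii), Theorem B ii) and (4) give

$$\Gamma_m\gtrsim m^{-(1-\alpha)(1-\beta)}+m^{3\beta(1-\alpha)-\alpha}.$$

As $\gamma\to0$, we have $\beta\to1/2$, and the larger of the two exponents tends to $\varphi(\alpha)$.

For iii), we may assume $1/6<\rho<1$. Choose $\gamma$ so that

$$\rho>\frac{1+\gamma}{6+2\gamma}=\frac{1-\beta}{2+2\beta}. \tag{13}$$

Suppose that a run given by Theorem B has $R_m=O(m^{-\rho})$. The Cauchy–Schwarz inequality on dyadic blocks gives $\sum_{k<m}\Gamma_k=O(m^{1-\rho})$. By (3) and Theorem B ii), for large $k$,

$$\tau_{k+1}^{1+3\beta}-\tau_k^{1+3\beta}=O(\eta_k\tau_k^{3\beta})=O(\Gamma_k).$$

Summing gives $\tau_m=O(m^{(1-\rho)/(1+3\beta)})$. The other term in Theorem B ii) now yields

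$$R_m\gtrsim\tau_{2m}^{\beta-1}\gtrsim m^{-(1-\beta)(1-\rho)/(1+3\beta)}.$$

Hence $\rho(1+3\beta)\le(1-\beta)(1-\rho)$, which contradicts (13). ∎

## V. Conclusion

For logistic networks with one hidden layer and squared error, the boundedness assumption of [1] cannot simply be dropped. Without it, the steps $K/(m+1)^\alpha$ with $1/2<\alpha<3/5$, which that paper admits, can drive the gradient to infinity. The assumption also affects which step-size rule is best. The estimates for globally Lipschitz gradients favor $\alpha=1/3$, a choice that diverges on our example. Without boundedness, the best worst-case exponent of $R_m$ among the rules satisfying (C2) is $-1/6$, and $\alpha=2/3$ attains it.

Three questions remain open. At $\alpha=3/5$, we have shown only that $R_m$ is bounded. For $\alpha>3/5$, we have proved convergence in mean square, which does not exclude large gradients on a set of cycles of density zero. Finally, the upper bound covers every activation satisfying (C1), while the matching lower bound is proved only for the logistic function.
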